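# Strongly Polynomial Algorithms for Nonlinear Generalized Shortest Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the generalized shortest paths problem, each arc transforms a vertex potential by a line $x\mapsto c+\mu x$. Oldham's strongly polynomial algorithm uses two properties of lines. They are monotone, so the Bellman-Ford algorithm applies, and two of them cross at most once, so parametric search applies. We show the second property is unnecessary. We permit arbitrary nondecreasing arc maps on a closed set of reals, provided the inequality $x\le f(x)$ obtained by composing the maps around any closed walk defines an interval. Our algorithms only evaluate arc maps, compare values, and call an oracle that solves the inequality of one closed walk.

For continuous maps, we prove that Newton's method is strongly polynomial in this model, solving the problem in $O(m^3n^4\log m)$ operations on a graph with $n$ vertices and $m$ arcs. A randomized algorithm, which does not need continuity, uses an expected $O(mn^{3.5}\log^3 m)$ operations and $O(n\log^2 n\log D)$ oracle calls, where $D$ bounds the out-degree. In the worst case, $\Omega(n\log D)$ calls are necessary.

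Consequently, one-player games with any continuous positionally determined payoff can be solved in deterministic polynomial time, given an oracle ordering ultimately periodic plays. The best previous bound known to us was randomized and subexponential.

## 1 Introduction

The generalized shortest paths problem (GSP) asks for the cheapest way to consume a unit of flow in a network whose arcs have costs and flow multipliers. Its dual asks for the largest vertex potentials satisfying $\pi(u)\le c(a)+\mu(a)\pi(v)$ on every arc $a=(u,v)$. Each arc thus converts the value of being at its head into a value at its tail, and the conversion is linear. Many conversions are not. Exchange rates depend on the amount exchanged, and a decision maker's discount rate may depend on the utility being discounted.

Oldham [Old99] solved the GSP by observing that the arcs' lines form a semiring with only one distributive law, and that the Bellman-Ford algorithm needs only that law. In terms of potentials, the law says $f(\min(x,y))=\min(f(x),f(y))$, which holds for every nondecreasing map $f$. His comparison subroutine therefore makes little use of linearity. The surrounding parametric search [Meg79] depends on it, because it sorts the intersection points of competing paths. Paths carrying nonlinear maps can intersect arbitrarily often.

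In this paper, we ask whether the order structure alone permits a strongly polynomial algorithm. Some access to cycles is necessary, since iterating even one loop may never reach its fixed point. We assume an oracle for the *closure* of a closed walk, the analogue of the formula $c/(1-\mu)$ for a lossy cycle. We also assume the *interval property*: the solutions of each closed walk's inequality form an interval. Lines, concave maps, and nonexpansive maps have this property. Without it, no bound depending only on the graph is possible (§6.2). Under these two assumptions, the answer is yes.

Our first algorithm is Newton's method [Din67]. It uses Bellman-Ford to find the closed walk that most lowers the current potential, replaces the potential by that walk's closure, and repeats. We prove that, for continuous maps, it needs $O(m^2n^2\log m)$ iterations per vertex. Existing analyses of Newton's method [Rad92, DKNV23] measure slopes and function values, which have no meaning in our model. We construct a measuring scale, used only in the analysis, in which the arc maps are almost nonexpansive. In this scale, Newton's method computes ordinary shortest paths while arc lengths increase.

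Our second algorithm closes a nearly uniformly random violated walk instead of the most violated one. It is faster and does not need continuity. Its number of closures is optimal in the worst case within a factor of $O(\log^2 n)$. Table 1 lists the running times.

| Arc maps and access | Running time | Method |
|---|---|---|
| **lines, with arithmetic** | | |
| [HN94], [Old99] | $O(mn^2\log m)$ | elimination; parametric search |
| Karczmarz [Kar22] | $\tilde O(mn+n^{3/2}m^{3/4})$ expected | sampling + parametric search |
| **continuous contracting maps, comparison oracle** | | |
| Kozachinskiy [Koz21] | $e^{O(\log m+\sqrt{n\log m})}$ expected | strategy improvement |
| **interval property, closure oracle** | | |
| this paper (continuous maps) | $O(m^3n^4\log m)$ | Bellman-Ford + Newton |
| this paper | $O(mn^{3.5}\log^3 m)$ expected | random violated walks |

Table 1: Running times for exact algorithms. An oracle call counts as one operation. We do not improve the bounds for explicitly given lines.

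The closest earlier algorithm is Kozachinskiy's [Koz21]. He showed that continuous positionally determined payoffs are essentially those generated by nondecreasing contracting maps, and he solved their games in randomized subexponential time. His algorithm handles two players, but its bound is subexponential already for one. We make the one-player case polynomial and deterministic (§6.1). Gershuni [Ger26] gives closed-walk criteria for systems of monotone maps but no algorithms for finding solutions. Cohen-Addad et al. [CDG+25] find shortest paths by comparing walks whose weights are additive.

Several of our tools have antecedents. Koopmans, Diamond, and Williamson [KDW64] constructed a utility scale in which postponement never increases utility differences, under continuity and strict monotonicity postulates. Lemma 3.1 is a finite, approximate relative of their theorem that permits flat maps and breakeven cycles. Its counting argument is inspired by Hofbauer's treatment of piecewise monotone maps [Hof79]. Eliminating an arc after geometric progress follows [GT89, Rad92]. Our sampler combines approximate counting for monotone branching programs [GKM+11] with stratified resampling [Kit96]; random rounding gives a similar saving in [FJ25]. Sampling vertices to hit disjoint cycles is due to Karczmarz [Kar22].

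In the next section, we define the problem and reduce it to closed walks. In §3, we construct the scale, and in §4 we use it to analyze Newton's method. The randomized algorithm appears in §5. We conclude with the application to payoffs and with lower bounds.

## 2 Nonlinear Generalized Shortest Paths Problem

The input consists of a directed graph $G=(V,A)$, a nondecreasing map $f_a:X\to X$ for each arc $a$, and upper bounds $h:V\to X$. The set of *values* $X$ is a closed subset of $\mathbf R$. Loops and parallel arcs are permitted. We assume $m\ge n\ge2$, and we let $D$ be the larger of 2 and the maximum out-degree. A potential $\pi:V\to X$ is *feasible* if $\pi\le h$ and
$$\pi(u)\le f_a(\pi(v))\qquad\text{for all arcs }a=(u,v).$$
The pointwise supremum of feasible potentials is feasible. The problem is to find the greatest feasible potential $\pi^*$ or to report that none exists. If $f_a(x)=c(a)+\mu(a)x$ and $h$ dominates an optimal dual solution, then $\pi^*(s)$ is the optimal cost of the GSP with source $s$.

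The *map of a walk* $W=a_1\cdots a_k$ is $f_W=f_{a_1}\circ\cdots\circ f_{a_k}$. For a closed walk $W$ at $v$, let
$$I(W)=\{x\in X: x\le f_W(x)\}.$$
Every feasible $\pi$ has $\pi(v)\in I(W)$. The *interval property* requires each $I(W)$ to contain every value lying between two of its elements. It holds for concave maps on an interval, including all nondecreasing lines, because then $f_W(x)-x$ is concave. It holds for nonexpansive maps because then $f_W(x)-x$ is nonincreasing.

The *closure* $W^*(x)$ is the greatest element of $I(W)$ not exceeding $x$. It exists whenever $I(W)$ has an element not exceeding $x$, because $X$ is closed and $f_W$ is nondecreasing.

An algorithm receives $G$ and the values $h(v)$. It can obtain new values only by evaluating an arc map or by requesting the closure of a closed walk with at most $n$ arcs. It can inspect values only by comparing them. Each of these counts as one operation, as does arithmetic or a random choice involving integers of $O(n\log m)$ bits.

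Our algorithms maintain labels $y:V\to X$, initially $h$. Labels are *valid* if $\pi\le y\le h$ for all feasible $\pi$. A *Bellman-Ford pass* simultaneously replaces each $y(u)$ by the minimum of $y(u)$ and the values $f_a(y(v))$ for arcs $a=(u,v)$. Passes preserve validity. So does replacing $y(v)$ by $W^*(y(v))$ for a closed walk $W$ at $v$. If this closure does not exist, the instance is infeasible.

A closed walk $W$ is *violated at* $x$ if $f_W(x)<x$. It is *settled at* $x$ if $I(W)$ is empty or has an element at least $x$. A walk that is not violated is settled, and a settled walk stays settled as $x$ decreases. By the interval property, a walk both violated and settled at $x$ has no closure at $x$.

As for lines [Sho81], it suffices to settle the simple cycles.

```
Input: valid labels y
  Perform n Bellman-Ford passes.
  if the last pass changed no label then return y
  Trace the last change backward to find a violated simple cycle.
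  if its closure does not exist then return "infeasible"
  else return "undecided"
```
Subroutine 1: Finishing Subroutine

**LEMMA 2.1.** *Assume the interval property for simple cycles. Subroutine 1 takes $O(mn)$ operations, and any answer other than "undecided" is correct. It does not return "undecided" if, for every $v$, every simple cycle starting at $v$ is settled at $y(v)$.*

*Proof.* Let $y_i$ be the labels after $i$ passes. If $y_n=y_{n-1}$, they are feasible and valid, so they equal $\pi^*$.

Otherwise, some label $y_n(u_n)$ decreased in the last pass. A label can decrease in pass $i\ge2$ only through an arc whose head's label decreased in pass $i-1$. Thus there are arcs $a_i=(u_i,u_{i-1})$ with
$$y_i(u_i)=f_{a_i}(y_{i-1}(u_{i-1}))<y_{i-1}(u_i)\qquad(1\le i\le n).$$
Choose $i<j$ with $u_i=u_j$ and $j-i$ minimal. The simple cycle $a_j\cdots a_{i+1}$ maps $y_i(u_i)$ to $y_j(u_j)<y_i(u_i)$, so it is violated at a valid label. If it is also settled there, its closure does not exist. □

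## 3 The Dual Variables and Almost Nonexpansive Scales

In this section, we show that the interval property, a statement about order, forces a statement about distance. The maps need not be continuous here.

**LEMMA 3.1.** *Assume the interval property, and let $z$ be a feasible potential. For each vertex $v$, let $P_v$ be a finite set of values, none smaller than $z(v)$. For every $\eta>0$, there are strictly increasing functions $\lambda_v:\mathbf R\to\mathbf R$ such that*
$$\lambda_u(f_a(p'))-\lambda_u(f_a(p))\le(1+\eta)\bigl(\lambda_v(p')-\lambda_v(p)\bigr)\tag{3.1}$$
*for all arcs $a=(u,v)$ and all $p<p'$ in $P_v$.*

*Proof.* Arc maps send values at least $z(v)$ to values at least $z(u)$. Since $z(v)\in I(W)$ for each closed walk $W$ at $v$, there are no values $l,r$ with
$$z(v)\le l<r,\qquad f_W(l)<l,\qquad f_W(r)\ge r.\tag{3.2}$$
We will show that if the scales do not exist, then (3.2) has a solution.

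Every interval $(l,r]$ below is a real interval attached to a vertex. Its *image* under an arc $a$ entering that vertex is $f_a(l,r]=(f_a(l),f_a(r)]$, attached to the arc's tail. A *gap* is the interval between two consecutive points of some $P_v$. It suffices to prove (3.1) for gaps.

Let $Q$ consist of the points of the sets $P_v$ and their images under single arcs, each attached to its vertex. We seek nonnegative masses $\nu$ on $Q$ with $\nu(f_ag)<(1+\eta)\nu(g)$ for every gap $g$ and every arc $a$ entering its vertex. Such masses can be perturbed to be positive. Their cumulative sums, interpolated, then give the functions $\lambda_v$.

Suppose no such masses exist. Ville's theorem of the alternative gives numbers $\alpha(g,a)\ge0$, not all zero, with
$$\sum_{g,a}\alpha(g,a)\,[x\in f_ag]\ \ge\ (1+\eta)\sum_{g,a}\alpha(g,a)\,[x\in g]\tag{3.3}$$
for all $x\in Q$. (A bracket is 1 if its condition holds and 0 otherwise.) All endpoints lie in $Q$, so (3.3) holds for every real $x$ at every vertex. Let $\beta(g)=\sum_a\alpha(g,a)$, and let $S$ be the set of gaps with $\beta(g)>0$.

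*A branching process grows exponentially.* Generation 0 consists of the gaps $g\in S$, with weights $\beta(g)$. In each step, every $g\in S$ independently chooses an arc $a$ with probability $\alpha(g,a)/\beta(g)$. Each *piece* $J\subseteq g$ of the current generation is replaced by its children, the nonempty intervals $f_aJ\cap g'$ for $g'\in S$. Children inherit their parent's weight.

Let $w_t(x)$ be the expected total weight of the pieces of generation $t$ containing $x$. We claim
$$w_t(x)\ge(1+\eta)^t\beta(g')\qquad\text{for }x\in g'\in S.\tag{3.4}$$
This holds for $t=0$. For the induction step, suppose $x\in f_ag$ with $g\in S$. List the endpoints of $g$ and of all possible pieces of generation $t$ inside $g$. Two consecutive ones $p<p'$ satisfy $f_a(p)<x\le f_a(p')$. Every piece containing $p'$ therefore has $x$ in its image. Hence the pair $(g,a)$ contributes at least $(\alpha(g,a)/\beta(g))\,w_t(p')\ge(1+\eta)^t\alpha(g,a)$ to $w_{t+1}(x)$. Summing and applying (3.3) proves (3.4).

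*The process has subexponentially many pieces.* Fix all the arc choices and an initial gap. Consider a lineage $J_0,J_1,\dots,J_t$, each piece a child of the previous one. Step $j$ *cuts on the left* if the left endpoint of $J_j$ exceeds that of the image of $J_{j-1}$. Cutting on the right is defined symmetrically. We regard step 0 as cutting on both sides.

A step that cuts on the left never produces a piece seen earlier in the lineage. Indeed, if $J_i=J_j=(l,r]$ with $i<j$, then the arcs of steps $j,j-1,\dots,i+1$ form a closed walk satisfying (3.2).

Call a step $j\ge1$ *exceptional* if it cuts on both sides, or if it cuts on one side and the preceding cutting step did not cut on exactly that side. A piece has at most one child uncut on the left and at most one uncut on the right, and a wholly uncut child is an only child. Thus a lineage is determined by the positions of its exceptional steps and the gaps entered at those steps.

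Call an exceptional step that cuts on the left a *turn*. Between any two other exceptional steps there is a turn. So a lineage with $k$ turns has at most $2k+1$ exceptional steps.

For a turn $j$, let $j-\ell$ be the latest step, possibly $j$ itself, that cuts on the right. No step strictly between $j-\ell$ and $j$ cuts at all, so the ranges $(j-\ell,j]$ of different turns are disjoint. For any fixed $L$, at most $t/L$ turns therefore have $\ell>L$. If $\ell\le L$, the left endpoint of $J_j$ belongs to some $P_v$, and its right endpoint is the image of a point of some $P_{v'}$ under a walk with at most $L$ arcs. The number $C_L$ of such intervals is finite and independent of $t$, and turns produce each at most once.

Hence a lineage has at most $2t/L+2C_L+1$ exceptional steps, which is at most $3t/L$ for large $t$. For $L\ge3$, the number of lineages is then at most
$$\sum_{i\le3t/L}\binom ti|S|^i\le\left(\frac{eL|S|}{3}\right)^{3t/L}.$$
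For sufficiently large $L$, this is at most $(1+\eta/2)^t$. The bound holds for all arc choices and all initial gaps, contradicting (3.4) as $t\to\infty$. □

## 4 The Bellman-Ford Subroutine and Newton's Method

In this section, we assume the interval property and continuous arc maps.

Fix a vertex $s$ lying on a cycle. We represent the closed walks at $s$ with at most $n$ arcs by an acyclic network $H$. It has a node $(u,i)$ whenever $0\le i\le n$ and some walk from $u$ to $s$ has exactly $i$ arcs. Each arc $(u,v)$ of $G$ gives arcs from $(u,i)$ to $(v,i-1)$ carrying the same map. A *top* node has an arc carrying the identity map to each node $(s,i)$ with $i\ge1$. A *path* will mean a path from the top to $(s,0)$. The network has at most $N=2mn$ arcs.

Given a value $x$, label $(s,0)$ with $x$. Label every other node with the minimum, over its outgoing arcs, of the arc's map applied to its head's label. This Bellman-Ford computation takes $O(mn)$ operations. By monotonicity, the top's label is
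$$F(x)=\min_{\text{paths }W}f_W(x).$$
Following arcs that attain the minima gives a *tight* path.

```
// Settle the closed walks at each vertex.
  for all vertices s lying on a cycle do
    x ← h(s)
    while F(x) < x do
      W ← a tight path for x
      if W*(x) does not exist, or this is iteration 20 N² ⌈log₂ N⌉ for s,
        then return "infeasible"
      x ← W*(x)
    y(s) ← x
// Propagate. Vertices on no cycle keep the label h.
  return the answer of Subroutine 1
```
Algorithm 2: Newton's Method

For lines, $W^*(x)$ is the usual Newton iterate for the equation $F(x)=x$.

Suppose the instance has a feasible potential $z$, and ignore the iteration limit. Let $x_0>x_1>\cdots$ be the iterates at $s$ and $W_0,W_1,\dots$ the chosen paths. All iterates are at least $z(s)$, so the interval property gives
$$f_{W_j}(x_t)\ge x_t\qquad\text{for }j<t.\tag{4.1}$$
No path is chosen twice, so the number $T$ of iterations is finite. The next lemma replaces the maps by additive lengths.

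**LEMMA 4.1.** *For every $\tau<T$, there are arc lengths $\rho_t(e)\in[0,\infty]$ on $H$, for $\tau\le t<T$, which are nondecreasing in $t$ and satisfy:*

1. *$W_t$ is a shortest path for $\rho_t$, and $\rho_t(W_t)\le1$;*
2. *$\rho_\tau(W_\tau)=0$;*
3. *$\rho_t(W_j)\ge1$ for all $j<t$.*

*Proof.* The path $W_{T-1}$ is violated at $x_{T-1}$, and hence at all larger values. Thus $F(x)<x$ for all $x\ge x_{T-1}$. If the sequence $F^j(x_0)$ stayed at least $x_{T-1}$, continuity would make its limit a fixed point of $F$ in that range. So $F^K(x_0)<x_{T-1}$ for some $K$.

Let $P_v$ contain all values $f_W(x_t)$ with $t<T$ and $W$ a walk from $v$ to $s$ having at most $n(K+1)$ arcs. Apply Lemma 3.1 with some $\eta\le1$. We write $\lambda$ for the scale at the relevant vertex, using $\lambda_s$ at the top. Put
$$\Delta_t=\lambda(x_t)-\lambda(F(x_t))>0,$$
and multiply all scales by a common constant so that $\Delta_\tau=1$.

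By (3.1), each node's label is a $2^n$-Lipschitz function of $x$ in these scales, for $x$ among the points $F^j(x_t)$ with $j\le K$. Hence $\lambda(x_\tau)-\lambda(F^K(x_\tau))\le K2^{nK}$. Also $F^K(x_\tau)<x_{T-1}$. It follows that between iterations $\tau$ and $T-1$ every label decreases, in its scale, by at most $B=K2^{n(K+1)}$. This bound does not depend on $\eta$.

Let $y_t$ be the labelling of $H$ for $x_t$. For an arc $e=(p,q)$ of $H$, define its reduced cost and its drift by
$$r_t(e)=\lambda(f_e(y_t(q)))-\lambda(y_t(p)),\qquad d_t(e)=\lambda(f_e(y_t(q)))-\lambda(y_t(q)).$$
Reduced costs are nonnegative and vanish on $W_t$. Telescoping gives $d_t(W)=r_t(W)-\Delta_t$ for every path $W$. Labels decrease with $t$, so (3.1) gives $d_{t'}(e)\ge d_t(e)-\eta B$ for $\tau\le t\le t'<T$.

Define $\rho_t(e)=r_\tau(e)+d_t(e)-d_\tau(e)$. These numbers are nonnegative and nondecreasing in $t$, up to an error of $\eta B$. For every path $W$,
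$$\rho_t(W)=r_t(W)+1-\Delta_t.\tag{4.2}$$
This proves properties 1 and 2. It also gives $\Delta_t=1-\rho_t(W_t)\le1+(n+1)B$.

For $j<t$, evaluate the arcs of $W_j$ one at a time, starting from $x_t$. Consider the scaled amount by which the current value exceeds the current node's label. It starts at zero. By (3.1), crossing an arc $e$ multiplies it by at most $1+\eta$ and then adds $r_t(e)$. By (4.1), it ends at $\Delta_t$ or more. Thus $r_t(W_j)\ge(1+\eta)^{-n}\Delta_t$, and (4.2) gives $\rho_t(W_j)\ge1-n\eta\Delta_t$.

Now let $\eta\to0$ along a sequence on which all the finitely many numbers $\rho_t(e)$ converge in $[0,\infty]$. The error terms vanish, and the limits have the stated properties. □

**LEMMA 4.2.** *On a feasible instance, $T<20N^2\lceil\log_2N\rceil$.*

*Proof.* Let $b=N\lceil\log_2N\rceil$. We show that every block of $10b$ consecutive iterations uses some arc of $H$ for the last time. Then there are at most $N$ disjoint blocks, and $T<10b(N+1)\le20Nb$.

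Consider the paths of the block's first $k=4b$ iterations. Since $k+1<N^4$, we have $(k+1)^N<2^k$. So two different subsets of these paths have the same sum of arc incidence vectors. Removing their common members leaves disjoint index sets $J$ and $J'$ with equal sums. Every path has exactly one arc leaving the top, so $|J|=|J'|\ge1$.

Let $\tau$ be the largest index in $J\cup J'$, say $\tau\in J$, and take the lengths of Lemma 4.1. Then
$$\sum_{j\in J\setminus\{\tau\}}\rho_\tau(W_j)=\sum_{j\in J'}\rho_\tau(W_j)\ge|J|.$$
Hence some path $W_j$ of the block has $\rho_\tau(W_j)\ge1+1/k$.

Next we show that the shortest path's length approaches 1 geometrically. Let $\delta_t=1-\rho_t(W_t)$. Define an arc's *slack* to be 1 minus the length of the shortest path through it, or zero if that is negative or no such path exists. Slacks never increase. At time $t$ they are at most $\delta_t$, with equality on $W_t$. Let $\Phi_t$ be their sum.

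By property 3, the lengths on $W_t$ increase by a total of at least $\delta_t$ in the next iteration. An increase of $\gamma$ on an arc of $W_t$ lowers its slack by at least $\min(\gamma,\delta_t)$. Therefore
$$\Phi_{t+1}\le\Phi_t-\delta_t\le(1-1/N)\Phi_t.$$
Since $\Phi_\tau\le N$, at time $\sigma=\tau+6b$ we have $\delta_\sigma\le\Phi_\sigma\le N^{-5}<1/(kN)$. This time is still inside the block.

At time $\sigma$, the path $W_j$ is longer than the shortest path by at least $1/k$. Either it has an arc of infinite length, or one of its arcs has reduced length at least $1/(kN)$ with respect to the distances to $(s,0)$. In both cases, every path through that arc has length greater than 1. By property 1, the arc is not used at or after time $\sigma$. □

**THEOREM 4.1.** *For continuous nondecreasing arc maps with the interval property, Algorithm 2 finds the greatest feasible potential or reports infeasibility. It is deterministic and uses $O(m^3n^4\log m)$ operations, including closures.*

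*Proof.* By Lemma 4.2, only an infeasible instance can reach the iteration limit. If all the loops finish, no simple cycle is violated at its starting vertex's label, so Lemma 2.1 applies. There are $O(nN^2\log N)$ iterations, each taking $O(mn)$ operations. □

## 5 Random Search for the Optimal Value

We now present a faster algorithm. It needs no continuity, and it needs the interval property only for closed walks with at most $n$ arcs. The idea is that closing a uniformly random violated walk settles half of the unsettled walks with constant probability.

To sample a walk, we run Bellman-Ford with a short weighted list at each node in place of one label. An entry of the list $L_i(u)$ consists of a walk $W$ from $u$ to $s$ with $i$ arcs, its value $f_W(x)$, and a positive integer weight. Walks are stored by pointers.

```
Input: a vertex s, a length k ≤ n, and a value x
// Initialization
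  ε ← 1/⌈√k⌉
  L_0(s) ← the empty walk, with value x and weight 1; other L_0(u) are empty
// Recurrences
  for i = 1 ... k and all vertices u do
    For each arc a = (u,v), prepend a to the entries of L_{i-1}(v).
    Merge the resulting lists in increasing order of value.
    Split the merged list into consecutive groups. With Λ the weight of all
      earlier groups, the next group is the longest run of weight at most εΛ,
      or one entry if that run is empty.
    L_i(u) ← one entry of each group, chosen with probability proportional
      to its weight and given the whole group's weight
// Selection
  Among the entries of L_1(s), ..., L_k(s) with value less than x,
    return one with probability proportional to its weight (fail if none).
```
Subroutine 3: Sampling a Violated Walk

**LEMMA 5.1.** *Let $\mathcal S\ne\emptyset$ be the set of closed walks at $s$ having at most $k$ arcs and violated at $x$. For any fixed $\mathcal A\subseteq\mathcal S$ with $|\mathcal A|\ge|\mathcal S|/2$, Subroutine 3 returns a member of $\mathcal A$ with probability at least $1/6$. It uses $O(mk^{2.5}\log^2D)$ operations.*

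*Proof.* The total weight of $L_i(u)$ equals the number of walks from $u$ to $s$ with $i$ arcs, which is at most $D^k$. The quantity $\Lambda$ grows by a factor of at least $1+\epsilon$ every two groups. Thus each list has $O(k^{1.5}\log D)$ entries. Arc maps preserve order, so merging takes $O(\log D)$ operations per entry. This gives the running time.

Let $Z$ be the total weight available in the selection step, and let $Z_{\mathcal A}\le Z$ be the part belonging to $\mathcal A$. Resampling preserves every walk's expected weight, so $\mathbf E Z_{\mathcal A}=|\mathcal A|$.

To bound $\mathbf EZ^2$, let $q_{i,u}(y)$ count the walks $P$ from $s$ to $u$ having at most $k-i$ arcs and satisfying $f_P(y)<x$. This function is nonnegative and nonincreasing. Let $Z_i$ be the sum of
$$\text{weight}\times q_{i,u}(\text{value})$$
over all entries of all lists $L_i(u)$, plus the weight of the entries with value less than $x$ in $L_1(s),\dots,L_{i-1}(s)$. Then $Z_0=|\mathcal S|$ and $Z_k=Z$. The same expression, computed from the merged lists before resampling, equals $Z_{i-1}$. So the $Z_i$ form a martingale.

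Condition on the first $i-1$ levels. Consider a group across which $q_{i,u}$ drops by $\gamma$. Its contribution to $Z_i$ has standard deviation at most $\epsilon\Lambda\gamma/2$, since a one-entry group is not random and any other has weight at most $\epsilon\Lambda$. In the sum of $\Lambda\gamma$ over a list's groups, each entry's weight is multiplied by the total drop across later groups. That drop is at most $q_{i,u}$ of the entry's value. Therefore the standard deviations of all groups sum to at most $\epsilon Z_{i-1}/2$. It follows that
$$\mathbf EZ^2\le(1+\epsilon^2/4)^k|\mathcal S|^2\le e^{1/4}|\mathcal S|^2.$$
By the Cauchy-Schwarz inequality, reading $0/0$ as $0$, the desired probability is
$$\mathbf E\left[\frac{Z_{\mathcal A}}Z\right]\ge\frac{(\mathbf EZ_{\mathcal A})^2}{\mathbf E[Z_{\mathcal A}Z]}\ge\frac1{4e^{1/4}}>\frac16.\qquad\square$$

To *tighten* $s$ for length $k$, we repeat the following while some closed walk at $s$ with at most $k$ arcs is violated at $y(s)$. Call Subroutine 3, and if it returns a walk $W$, replace $y(s)$ by $W^*(y(s))$. If this closure does not exist, the whole algorithm reports infeasibility. The loop's condition is tested in $O(mk)$ operations using the network of §4 with $k$ layers.

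**LEMMA 5.2.** *Tightening uses an expected $O(k\log D)$ closures and $O(mk^{3.5}\log^3D)$ operations.*

*Proof.* Let $x=y(s)$, and let $\mathcal U\subseteq\mathcal S$ be the set of walks not settled at $x$. This set only shrinks, and initially $|\mathcal U|\le2D^k$. Give each $W\in\mathcal S$ the key $W^*(x)$, or $-\infty$ if the closure does not exist. The walks with finite keys are exactly those of $\mathcal U$, and their keys are $\max I(W)$.

Let $\mathcal A$ consist of $\lceil|\mathcal S|/2\rceil$ walks with the smallest keys. With probability at least $1/6$, the sample belongs to $\mathcal A$. If its key is $-\infty$, we stop. Otherwise, closing it settles every walk whose key is at least as large. There are more than $|\mathcal S|/2\ge|\mathcal U|/2$ such walks, all in $\mathcal U$. So the expected number of iterations is $O(k\log D)$. □

Tightening every vertex for length $n$ would suffice. The next lemma saves a factor of $n$.

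**LEMMA 5.3.** *There is a family $\mathcal C$ of vertex-disjoint simple cycles, depending only on the instance, with the following property. If the labels settle each cycle of $\mathcal C$ at one of its vertices, then after $n^2$ passes they settle every simple cycle at each of its vertices.*

*Proof.* Write a simple cycle as $PQ$, where $P$ runs from $v$ to $w$. If $x\in I(PQ)$, then $f_Q(x)\in I(QP)$. By symmetry, the two sets are both empty or both nonempty. If $y(v)\le x\in I(PQ)$, then $y(w)\le f_Q(x)$ after $n$ passes. Thus a cycle settled at one vertex is settled at all its vertices $n$ passes later.

The values at which a cycle starting at $v$ is settled form a downward closed subset of $X$. Any two such sets are nested. For each $v$ on a cycle, choose a simple cycle $K_v$ through $v$ whose set at $v$ is smallest.

Form an auxiliary digraph on these at most $n$ cycles. Put an arc from $K$ to $K'$ if, at some common vertex, the set of $K$ is contained in that of $K'$. Any two intersecting cycles are joined by an arc in at least one direction. Let $\mathcal C$ contain one cycle from each strong component having no entering arc. These cycles are vertex-disjoint.

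Every $K_v$ is reachable from $\mathcal C$ along a path of at most $n$ cycles. Each $n$ passes settle the next cycle on this path at all its vertices. After $n^2$ passes, every $K_v$ is settled at $v$, and hence so is every simple cycle through $v$. □

```
  y ← h;  J ← ⌈log₂ n⌉
  loop
    for j = 0 ... J and all vertices s do
      With probability min(1, 4(J+3−j)/2^j), tighten s for length min(n, 2^j).
    Perform n² Bellman-Ford passes.
    if Subroutine 1 does not return "undecided" then return its answer
```
Algorithm 4: Randomized Algorithm

**THEOREM 5.1.** *Suppose the arc maps are nondecreasing and the interval property holds for closed walks with at most $n$ arcs. Algorithm 4 always answers correctly. It uses an expected $O(mn^{3.5}\log^3D)$ operations, of which $O(n\log^2n\log D)$ are closures.*

*Proof.* The labels stay valid, so any answer is correct. The family $\mathcal C$ has at most $2^{J+1-j}$ cycles with length in $(2^{j-1},2^j]$. Round $j$ misses all vertices of such a cycle with probability at most $e^{-2(J+3-j)}\le4^{-(J+3-j)}$. Summing over the cycles and over $j$, some cycle is missed with probability at most $1/16$. Otherwise, Lemmas 5.3 and 2.1 show that the current repetition of the loop is the last.

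By Lemma 5.2, a repetition's expected number of operations is
$$O\Bigl(mn^2+\sum_{j=0}^J n(J+3-j)2^{-j}\cdot m2^{3.5j}\log^3D\Bigr)=O(mn^{3.5}\log^3D).$$
Its expected number of closures is $O\bigl(\sum_j n(J+3-j)\log D\bigr)=O(n\log^2n\log D)$. □

## 6 Applications and Lower Bounds

**6.1 Continuous Positional Payoffs.** Label the arcs with letters from a finite alphabet $\Sigma$, and assume every vertex has an outgoing arc. A *payoff* $\varphi:\Sigma^\omega\to\mathbf R$ assigns a cost to each infinite walk. The one-player problem is to choose an outgoing arc at every vertex so that the resulting walk from each vertex has minimum cost.

A payoff is *positionally determined* if all two-player zero-sum games on finite labelled graphs have optimal strategies depending only on the current vertex. Kozachinskiy [Koz21, Theorem 3.2] proved that a payoff continuous in the product topology is positionally determined if and only if it is *prefix-monotone*. This means there are no finite words $w,w'$ and infinite words $\alpha,\beta$ with $\varphi(w\alpha)>\varphi(w\beta)$ and $\varphi(w'\alpha)<\varphi(w'\beta)$.

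As in [Koz21], we access the payoff through an *ordering oracle*. Given ultimately periodic words $\alpha$ and $\beta$, it reports whether $\varphi(w\alpha)>\varphi(w\beta)$ for some finite word $w$. When prepending a letter preserves weak inequalities between payoffs, this is simply a comparison of the costs of two augmented walks.

**COROLLARY 6.1.** *For every continuous positionally determined payoff, the one-player problem can be solved in deterministic polynomial time with the ordering oracle. It can also be solved with an expected $O(mn^{3.5}\log^3m)$ oracle calls.*

*Proof.* Following [Koz21], put $\psi(\alpha)=\sum_w(2|\Sigma|)^{-|w|}\varphi(w\alpha)$, summing over finite words. This function is continuous. By prefix-monotonicity, $\psi(\alpha)\le\psi(\beta)$ exactly when $\varphi(w\alpha)\le\varphi(w\beta)$ for all $w$. Thus the oracle compares values of $\psi$, and minimizing $\psi$ also minimizes $\varphi$.

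Let $X=\psi(\Sigma^\omega)$, a compact set. For an arc $a$ with letter $\sigma$, the rule $f_a(\psi(\alpha))=\psi(\sigma\alpha)$ defines a nondecreasing map. It is continuous because $\psi$ is a quotient map onto $X$. For a closed walk $W$, the iterates of $f_W$ from any value are monotone and converge to $\psi(W^\omega)$. Hence
$$I(W)=\{x\in X:x\le\psi(W^\omega)\},\qquad W^*(x)=\min(x,\psi(W^\omega)).$$
The interval property holds. Let $h(v)$ be the value of any ultimately periodic walk from $v$. Every value our algorithms compute is then represented by an ultimately periodic word, which for Algorithm 2 has polynomial length.

The minimum values of infinite walks from the vertices form a feasible potential. Any feasible $\pi$ satisfies $\pi(v)\le f_P(\pi(u))$ for every walk $P$ from $v$ to $u$. Letting $P$ run through the prefixes of an infinite walk shows that $\pi(v)$ is at most that walk's value. So $\pi^*$ consists of the minimum values.

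At each vertex $u$, the first arc $a=(u,v)$ of an optimal walk satisfies $\pi^*(u)=f_a(\pi^*(v))$. Choose any arc satisfying this equation at each vertex. The same limiting argument shows the resulting walks attain $\pi^*$. Theorems 4.1 and 5.1 complete the proof. □

**6.2 Lower Bounds.** The interval property cannot be dropped. Take $X=\mathbf Z_{\ge0}$, and give each vertex two loops. One rounds down to an even number, and the other rounds positive values down to an odd number and fixes 0. The only feasible potential is zero, but each operation lowers a value by at most $n$. The number of operations therefore grows with $h$.

With the interval property, the number of closures in Theorem 5.1 is nearly optimal.

**THEOREM 6.1.** *Let $n\ge2$, let $D=2^b\ge2$, and let $m=nD$. Consider any always-correct algorithm in the model of §2 whose expected number of operations is bounded by a function of $n$ and $m$. On some instance with out-degree $D$, continuous maps, and the interval property, it makes at least $(n/4)\log_2D$ closures in expectation. If it is deterministic, it makes at least $m-n$ closures on some such instance.*

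*Proof.* Arrange $n$ vertices in a ring, with $D$ parallel arcs from each to the next. Let $X=\mathbf Z$ and $h=0$. Each arc has a positive integer *level* $\ell(a)$ and the nonexpansive map
$$f_a(x)=\max(-M\ell(a),\,x-1).$$
Choose $M$ so large that the algorithm finishes within $M-n$ operations with probability at least $1/2$, and stop it at that point.

Every value it obtains has the form $-M\ell-d$ with $0\le d<M$. Call $\ell$ the value's level. Evaluating $f_a$ at a value $x$ of level $\ell$ returns $-M\ell(a)$ if $\ell(a)\le\ell$, and $x-1$ otherwise. So evaluations never reach a new level, and they do not distinguish among arcs of higher levels. A closure at $x$ returns the smaller of $x$ and a value whose level is the minimum level on the cycle. That value depends only on this level and the first arc attaining it.

For the randomized bound, index the arcs leaving each vertex by $b$-bit strings. Choose a uniformly random string of $nb$ bits, with one block of $b$ bits per vertex. An arc's level is the first position of the whole string at which its index disagrees with its vertex's block, or $nb+1$ if it agrees. Then $\pi^*$ equals $-M(nb+1)$ everywhere.

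If the highest level reached is $\ell$, the execution so far depends only on the first $\ell$ bits and the algorithm's own random choices. The remaining bits are uniform, so a closure raises the highest level by at most 2 in expectation. The algorithm reaches level $nb+1$ with probability at least $1/2$. It therefore makes at least $nb/4$ closures in expectation.

For the deterministic bound, assign levels as the algorithm runs. When it closes a cycle none of whose arcs has a level, give the next level to one of the cycle's arcs that has a parallel arc still without a level. This is possible $m-n$ times. The last $n$ arcs receive level $m-n+1$, which is the level of $\pi^*$. Each closure reaches at most one new level. □
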